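# The Nonincreasing Viscosity Weights That Tolerate Arbitrary Inertia in Tseng's Method for Regularized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the inertial viscosity Tseng method of Kaewyong and Sitthithakerngkiet for minimizing a convex sum $F+G$ in a Hilbert space. Its viscosity mapping is a $\sigma$-contractive gradient. We ask which nonincreasing, vanishing, nonsummable weights $\alpha_n$ give strong convergence for *every* sequence of inertial parameters in $[0,1]$. We assume that $F$ is quadratic and the step size is below $1/L$, or that $F$ has a Hessian that is uniformly continuous on bounded sets and the step size is small. (1) We define a decay index of the weights and prove strong convergence when it is below $(1-\sigma)/64$. (2) When the index exceeds $2^{26}(1-\sigma)$, we construct unbounded iterates in $\ell^2$. Thus, the weights that work for all problems and all $\sigma<1$ are exactly those of index zero. These include $(n+1)^{-a}$ for $0<a<1$ and exclude every multiple of $1/n$. (3) For quadratic $F$ and a strongly convex viscosity function, the weights $1/(n+1)$ do work in finite dimensions. (4) We show that the convergence theorem fails for contractions that are not gradients.

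**Keywords:** inertial algorithm; Tseng's method; viscosity approximation; Lions' condition; convex minimization

## 1. Introduction

Throughout, $H$ is a real Hilbert space. We are concerned with the problem

$$\min_{x\in H}\ F(x)+G(x),\tag{1}$$

where $F$ is smooth and convex and $G$ is proper, convex and lower semicontinuous. Its solution set is denoted by $\Omega$.

Strong convergence to a fixed point of a nonexpansive mapping $T$ is classically obtained from

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n .\tag{2}$$

Halpern [1] took $f$ constant, and Moudafi [2] allowed a contraction. For constant $f$, Lions [3] proved convergence when $\alpha_n\to0$, $\sum\alpha_n=\infty$ and

$$(\alpha_n-\alpha_{n+1})/\alpha_{n+1}^2\to0.\tag{3}$$

Condition (3) excludes $\alpha_n=1/(n+1)$, and Wittmann [4] later showed that it is unnecessary for (2). Sabach and Shtern [5] used a gradient step as $f$ in order to solve bilevel problems.

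In 2021, Kaewyong and Sitthithakerngkiet [6] combined (2) with Tseng's splitting [7], the adaptive step size of [8] and the inertial step $w_n=x_n+\theta_n(x_n-x_{n-1})$ of [9]. They took $f=\nabla h$, and their analysis rests on

$$\frac{\theta_n}{\alpha_n}\|x_n-x_{n-1}\|\to0.\tag{4}$$

Their Remark 1 presents (4) as a consequence of $\theta_n\in[0,1)$ and the assumptions on $\alpha_n$. This implication is false (Example 1 below), so (4) is a real restriction on $\theta_n$. Moreover, their proof never uses the fact that $f$ is a gradient. These two observations suggest a question.

> *Can a gradient viscosity term make every restriction on $\theta_n\in[0,1]$ unnecessary? If so, for which weights $\alpha_n$?*

Earlier results restrict the inertia in one of several ways. Inertial viscosity methods usually enforce (4) by truncating $\theta_n$; see, for example, [10]. For monotone operators, one bounds $\theta_n$ by a constant below $1/3$ [9,11]. The closest results for inertia near one concern Tikhonov regularization [12,13]. Recently, Li, He and Xiao [14] and Shehu [15] proved strong convergence of inertial proximal gradient methods up to the critical regularization $c/n^2$, with fast rates. These works use a quadratic regularizer and a prescribed momentum schedule, with $1-\theta_n$ of order $n^{-q}$, $q\le1$. We do not recover their rates. Our parameters, on the other hand, may equal one or jump arbitrarily within $[0,1]$.

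We answer the question for nonincreasing weights, under the hypotheses on $F$ and the step size in Assumption 1. The answer is a slow decay condition which, for regular weights, is precisely Lions' condition (3). To our knowledge, neither this characterization nor its dependence on the dimension has been observed before. A different gap between finite and infinite dimensions, for gradient flows, is studied in [16].

Section 2 introduces the decay index. Section 3 contains the convergence and divergence theorems, and Section 4 gives an application and examples.

## 2. Preliminaries

Let $h:H\to\mathbb R$ be Fréchet differentiable, with $\nabla h$ $\sigma$-Lipschitz and $\sigma\in[0,1)$. Put

$$m=1-\sigma,\qquad \phi=\tfrac12\|\cdot\|^2-h .$$

Then $\phi$ is $m$-strongly convex and $\nabla\phi$ is $2$-Lipschitz. The unique point $p=P_\Omega\nabla h(p)$ minimizes $\phi$ on $\Omega$, so $\langle\nabla\phi(p),z-p\rangle\ge0$ for $z\in\Omega$. We fix $\tau\in[-\sigma,\sigma]$ such that $h-\frac\tau2\|\cdot\|^2$ is convex. The value $\tau=-\sigma$ is always allowed.

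**Definition 1.** *A **weight sequence** is a nonincreasing sequence $\{\alpha_n\}\subset(0,1)$ with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. With $S(k,n)=\sum_{i=k}^{n-1}\alpha_i$, its **decay index** is*

$$\iota(\alpha)=\inf\Big\{\varepsilon>0:\ \sup_{k\le n}\frac{\alpha_k}{\alpha_n}\,e^{-\varepsilon S(k,n)}<\infty\Big\}\in[0,\infty].$$

The index does not change if $k$ is restricted to $k\ge k_1$. Put $D_n=1/\alpha_{n+1}-1/\alpha_n$. Since $\alpha_k/\alpha_n=\prod_{i=k}^{n-1}(1+D_i\alpha_i)$, we have

$$\liminf D_n\le\iota(\alpha)\le\limsup D_n.\tag{5}$$

Condition (3) is equivalent to $D_n\to0$, so it implies $\iota(\alpha)=0$. The weights $c/(n+n_0)$ have index $1/c$.

**Lemma 1.** *Let $\{\alpha_n\}$ be a weight sequence, $\kappa\in(0,1]$, $Z_n\ge0$, and let $\zeta_n\ge0$ be bounded. Suppose that $Z_{n+1}\le e^{-\kappa\alpha_n}Z_n+\alpha_{n-1}^2\zeta_n$ for large $n$. Then $Z_n\to0$. If $\iota(\alpha)<\kappa$, then*

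$$\limsup Z_{n+1}/\alpha_n\le C\limsup\zeta_n,$$

*where $C$ depends only on $\kappa$ and $\{\alpha_n\}$.*

**Proof.** Iterating from a large $n_0$ and using $S(j+2,n+1)\ge S(j,n)-2$, we get

$$Z_{n+1}\le e^{-\kappa S(n_0,n)}Z_{n_0}+e^2\sum_{j=n_0-1}^{n-1}\alpha_j^2\zeta_{j+1}e^{-\kappa S(j,n)}.$$

Comparison with an integral gives $\sum_{j<n}\alpha_je^{-cS(j,n)}\le1/c$ for $c>0$. Letting $n\to\infty$ and then $n_0\to\infty$ proves the first claim. For the second, first divide by $\alpha_n$ and use $\alpha_j/\alpha_n\le C_\varepsilon e^{\varepsilon S(j,n)}$ with $\iota(\alpha)<\varepsilon<\kappa$. □

**Lemma 2.** *Let $\dim H<\infty$, and let $\Phi\ge0$ be convex and lower semicontinuous with $\Phi(0)=0$. If $\Phi(y_n)\to0$, then $\operatorname{dist}(y_n,\Phi^{-1}(0))=o(1+\|y_n\|)$.*

**Proof.** It suffices to treat subsequences. If $y_n$ converges, its limit is a zero of $\Phi$. Suppose that $\|y_n\|\to\infty$ and $y_n/\|y_n\|\to v$. Then $\Phi(tv)\le\liminf t\Phi(y_n)/\|y_n\|=0$ for every $t\ge0$. Hence $\|y_n\|v$ is a zero of $\Phi$, and its distance from $y_n$ is $o(\|y_n\|)$. □

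## 3. Results

We work under the following conditions.

**Assumption 1.**

*A1 $F$ is convex with an $L$-Lipschitz gradient, $G$ is proper, convex and lower semicontinuous, and $\Omega\neq\emptyset$.*

*A2 $\nabla h$ is $\sigma$-Lipschitz with $\sigma\in[0,1)$.*

*A3 $\{\alpha_n\}$ is a weight sequence.*

*A4 Either (a) $\nabla F$ is affine and $\lambda_1L<1$, or (b) $F$ is $C^2$, $\nabla^2F$ is uniformly continuous on bounded sets, and $\lambda_1L\le(1-\sigma)^2/600$.*

The method is Algorithm 2 of [6], with the restriction (4) removed.

---

**Algorithm 1** Inertial viscosity Tseng method with arbitrary inertia

**Initialization:** Take $\lambda_1>0$, $\mu\in(0,1)$, $x_0,x_1\in H$ and any $\{\theta_n\}\subset[0,1]$.

**Step 1.** Set

$$\begin{aligned}w_n&=x_n+\theta_n(x_n-x_{n-1}),& y_n&=\operatorname{prox}_{\lambda_nG}(w_n-\lambda_n\nabla F(w_n)),\\ s_n&=y_n-\lambda_n(\nabla F(y_n)-\nabla F(w_n)),& x_{n+1}&=\alpha_n\nabla h(x_n)+(1-\alpha_n)s_n.\end{aligned}$$

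**Step 2.** Set $\lambda_{n+1}=\min\{\lambda_n,\ \mu\|w_n-y_n\|/\|\nabla F(w_n)-\nabla F(y_n)\|\}$, or $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

---

The sequence $\{\lambda_n\}$ is nonincreasing and bounded below by $\min\{\lambda_1,\mu/L\}>0$.

For the convergence proofs, we translate so that $p=0$ and add a constant to $h$ so that $\phi(0)=0$. We write $\Phi=F+G-\min(F+G)$ and

$$q=\nabla\phi(0),\quad u_n=x_n-x_{n-1},\quad r_n=w_n-s_n,\quad b_n=s_n-x_{n+1},\quad\beta_n=\frac{\alpha_n}{1-\alpha_n}.$$

Step 1 gives

$$\theta_nu_n=u_{n+1}+r_n+b_n,\qquad b_n=\beta_n\big(x_{n+1}-\nabla h(x_n)\big)=\beta_n\big(u_{n+1}+\nabla\phi(x_n)\big).\tag{6}$$

In particular, $\|b_{n-1}\|\le\beta_{n-1}(2\|x_n\|+\|q\|+\|u_n\|)$, and so

$$\|b_{n-1}\|^2\le\beta_{n-1}^2\big(8\|x_n\|^2+4\|q\|^2+4\|u_n\|^2\big).\tag{7}$$

Let $Q_n=\lambda_n\int_0^1\nabla^2F(y_n+t(w_n-y_n))\,dt$ and $N_n=Q_n(I-Q_n)^{-1}$. These operators are self-adjoint, and $0\preceq N_n\preceq\nu I$ with $\nu=\lambda_1L/(1-\lambda_1L)$. Since $s_n-y_n=Q_n(w_n-y_n)$, we have

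$$r_n\in\lambda_n\partial\Phi(y_n),\qquad s_n-y_n=N_nr_n.\tag{8}$$

Put $\epsilon_n=\|N_n-N_{n-1}\|$. Under A4(a), $\epsilon_n\to0$ because $\lambda_n$ converges. Under A4(b), $\epsilon_n\le\nu\le m^2/599$. In both cases,

$$\epsilon_n\le m^2/512\quad\text{for large }n.\tag{9}$$

Finally, define

$$P_n=\lambda_n\Phi(y_n)+\tfrac12\langle N_nr_n,r_n\rangle,\qquad K_{n+1}=\tfrac12\|u_{n+1}\|^2+\tfrac12\|b_n\|^2+P_n,$$

$$J_n=\langle u_n,x_n\rangle+\tfrac12\|u_n\|^2.$$

The quantity $P_n$ is motivated by the forward-backward envelope [17]. For quadratic $F$, Tseng's step is a gradient step on that envelope. Adding a cross term such as $J_n$ to an energy is a standard device for damped systems; see [12,14].

**Lemma 3.** *Under Assumption 1, for $n\ge2$,*

$$P_n\le\langle r_n,s_n\rangle,\qquad P_n\le P_{n-1}+\langle r_n,s_n-s_{n-1}\rangle+\tfrac12\epsilon_n\|r_n\|^2 .$$

**Proof.** By (8), $\lambda_n\Phi(y_n)\le\langle r_n,y_n\rangle=\langle r_n,s_n\rangle-\langle N_nr_n,r_n\rangle$, which gives the first inequality. Since $\lambda_n\le\lambda_{n-1}$ and $\Phi\ge0$, (8) also gives

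$$\lambda_n\Phi(y_n)\le\lambda_{n-1}\Phi(y_{n-1})+\langle r_n,s_n-s_{n-1}\rangle-\langle N_nr_n,r_n\rangle+\langle N_{n-1}r_{n-1},r_n\rangle.$$

The last term is at most $\frac12\langle N_{n-1}r_{n-1},r_{n-1}\rangle+\frac12\langle N_{n-1}r_n,r_n\rangle$. The second inequality follows. □

**Lemma 4.** *Under Assumption 1, for large $n$,*

$$\begin{aligned}K_{n+1}+\beta_n\phi(x_{n+1})\le{}&K_n+\beta_n\phi(x_n)-\tfrac{1+\tau}2\beta_n\|u_{n+1}\|^2-\tfrac{1-\theta_n}2\|u_n\|^2\\&-\tfrac14\|r_n+b_{n-1}\|^2+\epsilon_n\|b_{n-1}\|^2,\end{aligned}\tag{10}$$

$$J_{n+1}\le J_n-(1-\theta_n)\langle u_n,x_n\rangle+2\|u_{n+1}\|^2-K_{n+1}-\beta_n\phi(x_{n+1}).\tag{11}$$

**Proof.** Square the first identity in (6) and use $u_{n+1}=s_n-s_{n-1}-b_n+b_{n-1}$. This gives

$$\begin{aligned}\tfrac12\theta_n^2\|u_n\|^2={}&\tfrac12\|u_{n+1}\|^2+\langle r_n,s_n-s_{n-1}\rangle+\langle b_n,u_{n+1}\rangle\\&+\tfrac12\|r_n+b_{n-1}\|^2+\tfrac12\|b_n\|^2-\tfrac12\|b_{n-1}\|^2.\end{aligned}$$

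By (6) and the convexity of $h-\frac\tau2\|\cdot\|^2$,

$$\langle b_n,u_{n+1}\rangle\ge\beta_n\big(\phi(x_{n+1})-\phi(x_n)+\tfrac{1+\tau}2\|u_{n+1}\|^2\big).$$

Now (10) follows from Lemma 3, $\theta_n^2\le\theta_n$, $\epsilon_n\le\frac14$ and $\frac12\|r_n\|^2\le\|r_n+b_{n-1}\|^2+\|b_{n-1}\|^2$.

Next, Lemma 3 gives $\langle r_n,x_{n+1}\rangle\ge P_n-\langle r_n,b_n\rangle$. Hence, by (6),

$$\langle u_{n+1},x_{n+1}\rangle\le\theta_n\langle u_n,x_n\rangle+\theta_n\langle u_n,u_{n+1}\rangle+\langle r_n,b_n\rangle-P_n-\langle b_n,x_{n+1}\rangle.$$

Using (6) again, we find

$$\begin{aligned}\theta_n\langle u_n,u_{n+1}\rangle+\langle r_n,b_n\rangle&=\theta_n\langle u_n,u_{n+1}+b_n\rangle-\langle u_{n+1},b_n\rangle-\|b_n\|^2\\&\le\tfrac12\|u_n\|^2+\tfrac12\|u_{n+1}\|^2-\tfrac12\|b_n\|^2.\end{aligned}$$

Strong convexity of $\phi$ gives

$$\begin{aligned}\beta_n^{-1}\langle b_n,x_{n+1}\rangle&\ge\langle\nabla\phi(x_{n+1}),x_{n+1}\rangle-\|u_{n+1}\|\|x_{n+1}\|\\&\ge\phi(x_{n+1})+\tfrac m2\|x_{n+1}\|^2-\|u_{n+1}\|\|x_{n+1}\|\ \ge\ \phi(x_{n+1})-\tfrac1{2m}\|u_{n+1}\|^2.\end{aligned}$$

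These three estimates yield (11) once $\beta_n\le m$. □

For $\delta>0$ and $0<\eta\le m/4$, define two affine functions of $\beta$:

$$E_n(\beta)=K_n+\beta(\phi(x_n)+\delta),\qquad W_n(\beta)=E_n(\beta)+\eta\beta J_n.$$

We abbreviate $E_n=E_n(\beta_{n-1})$ and $W_n=W_n(\beta_{n-1})$. The next lemma uses weak lower semicontinuity to control the linear part of $\phi$, an idea that also appears in [14,15].

**Lemma 5.** *Under Assumption 1, there is $\bar\beta>0$ such that, for all $n\ge2$ and $\beta\in[0,\bar\beta]$,*

$$E_n(\beta)\ge\tfrac12K_n+\tfrac m4\beta\|x_n\|^2,\qquad\tfrac9{10}E_n(\beta)\le W_n(\beta)\le\tfrac{11}{10}E_n(\beta).\tag{12}$$

*Moreover, for large $n$,*

$$\begin{aligned}W_{n+1}\le{}&W_n(\beta_n)-\eta\beta_nE_{n+1}-\big(\tfrac{1+\tau}2-2\eta\big)\beta_n\|u_{n+1}\|^2-\tfrac14\|r_n+b_{n-1}\|^2\\&+\tfrac12\eta^2\beta_n^2\|x_n\|^2+\epsilon_n\|b_{n-1}\|^2+\delta\beta_n^2.\end{aligned}\tag{13}$$

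**Proof.** We claim that some $M>0$ satisfies $\phi(x_n)+\delta\ge\frac m4\|x_n\|^2-MK_n$ for all $n\ge2$. Otherwise, since $\phi(x)\ge\langle q,x\rangle+\frac m2\|x\|^2$, there are indices $n_j$ with

$$\langle q,x_{n_j}\rangle+\tfrac m4\|x_{n_j}\|^2+\delta+jK_{n_j}<0.$$

Then $\{x_{n_j}\}$ is bounded and $K_{n_j}\to0$. By (8), $x_n-y_{n-1}=N_{n-1}r_{n-1}-b_{n-1}$, so

$$\|x_n-y_{n-1}\|^2+\Phi(y_{n-1})\le CK_n.\tag{14}$$

Thus, a weak cluster point $z$ of $\{x_{n_j}\}$ lies in $\Omega$ and satisfies $\langle q,z\rangle\le-\delta$. This contradicts the optimality of $p=0$.

The claim gives the first part of (12) for $\beta\le1/(2M)$. The second part follows, for small $\bar\beta$, from

$$\beta|J_n|\le\sqrt\beta\,\big(K_n+\tfrac\beta2\|x_n\|^2\big)+\beta K_n.$$

To obtain (13), add $\eta\beta_n$ times (11) to (10) and use

$$(1-\theta_n)\big(\eta\beta_n\|u_n\|\|x_n\|-\tfrac12\|u_n\|^2\big)\le\tfrac12\eta^2\beta_n^2\|x_n\|^2.\qquad\square$$

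**Theorem 1.** *Let Assumption 1 hold, and let $\{\theta_n\}\subset[0,1]$ be arbitrary. Then $x_{n+1}-x_n\to0$ and $\Phi(y_n)\to0$. If also $\iota(\alpha)<(1-\sigma)/64$, then $x_n\to p=P_\Omega\nabla h(p)$ strongly, and*

$$\Phi(y_n)=o(\alpha_n),\qquad\|x_{n+1}-x_n\|^2=o(\alpha_n).$$

**Proof. Step 1.** We derive a scalar recursion. Take $\eta=m/4$, so that $\frac{1+\tau}2\ge2\eta$. For large $n$, (9) and (12) give $\epsilon_n\le\eta^2/32$ and $E_n\ge\frac14\|u_n\|^2+\eta\beta_{n-1}\|x_n\|^2$. By (7), the second line of (13) is therefore at most

$$\tfrac34\eta\beta_{n-1}E_n+\beta_{n-1}^2\big(\delta+4\epsilon_n\|q\|^2\big).$$

The function $W_n(\cdot)$ is affine, $W_n(\bar\beta)\ge0$, and $\beta_n\le\beta_{n-1}<\bar\beta$. Hence

$$W_n(\beta_n)\le\pi_nW_n,\qquad\pi_n=\frac{\bar\beta-\beta_n}{\bar\beta-\beta_{n-1}}\ge1 .$$

From (12) and (13), we obtain

$$\big(1+\tfrac{10}{11}\eta\beta_n\big)W_{n+1}\le\pi_n\big(1+\tfrac56\eta\beta_{n-1}\big)W_n+\beta_{n-1}^2\big(\delta+4\epsilon_n\|q\|^2\big).$$

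Put $Z_n=(1+\frac56\eta\beta_{n-1})W_n/(1-\beta_{n-1}/\bar\beta)$. Since $\frac{10}{11}-\frac56>\frac1{16}$, for large $n$ we have

$$Z_{n+1}\le e^{-m\alpha_n/64}Z_n+2\alpha_{n-1}^2\big(\delta+4\epsilon_n\|q\|^2\big),\qquad Z_{n+1}\ge\tfrac25K_{n+1}+\tfrac m5\alpha_n\|x_{n+1}\|^2.$$

Lemma 1 gives $K_n\to0$, which proves the first assertion.

**Step 2.** Suppose that $\iota(\alpha)<m/64$. Lemma 1 gives

$$\limsup\Big(\frac{K_{n+1}}{\alpha_n}+\|x_{n+1}\|^2\Big)\le C\big(\delta+\|q\|^2\limsup\epsilon_n\big),\tag{15}$$

with $C$ independent of $\delta$. In particular, $\{x_n\}$ is bounded. Since $K_n\to0$, (14) shows that $w_n-x_n$, $y_n-x_n$ and $x_n-x_{n-1}$ all tend to zero. The Hessian is uniformly continuous on bounded sets and $\lambda_n$ converges, so $\|Q_n-Q_{n-1}\|\to0$. Thus $\epsilon_n\to0$. Letting $\delta\downarrow0$ in (15) completes the proof. □

In finite dimensions, the permitted decay rate need not shrink as $\sigma\to1$.

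**Theorem 2.** *Let $\dim H<\infty$, and let Assumption 1 hold with A4(a). Suppose that $h-\frac\tau2\|\cdot\|^2$ is convex and $\limsup D_n<1+\tau$. Then $x_n\to p$ for every $\{\theta_n\}\subset[0,1]$.*

**Proof.** Choose $d>\limsup D_n$ and $\eta\in(0,m/4]$ with $d+4\eta\le1+\tau$. For large $n$, we have $1/\beta_n-1/\beta_{n-1}=D_{n-1}\le d$ and $\beta_{n-1}\le2\beta_n$. Put

$$Y_n=\frac{W_n}{\beta_{n-1}}+dK_n,\qquad\Delta_n=\frac{\|r_n+b_{n-1}\|^2}{\beta_n},\qquad\Lambda_n=\beta_n+E_n+E_{n+1}.$$

Then $W_n(\beta_n)/\beta_n\le Y_n$. Divide (13) by $\beta_n$ and add $dK_{n+1}$. The terms in $\|u_{n+1}\|^2$ have a nonpositive sum, so

$$Y_{n+1}\le Y_n-\eta E_{n+1}+\tfrac\eta2E_n-\tfrac14\Delta_n+d\big(P_n+\tfrac12\|b_n\|^2\big)+\frac{\epsilon_n\|b_{n-1}\|^2}{\beta_n}+\delta\beta_n.\tag{16}$$

By (7), (12), (14) and $K_n\to0$,

$$\|b_{n-1}\|^2+\|b_n\|^2\le C\beta_n\Lambda_n,\quad\|r_n\|^2\le C\beta_n(\Delta_n+\Lambda_n),\quad\beta_n(1+\|y_n\|)^2\le C\Lambda_n.$$

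Theorem 1 gives $\Phi(y_n)\to0$. Hence, by (8) and Lemma 2,

$$\lambda_n\Phi(y_n)\le\|r_n\|\operatorname{dist}(y_n,\Omega)=o(\Delta_n+\Lambda_n).$$

Since $\epsilon_n\to0$, the two terms preceding $\delta\beta_n$ in (16) are $o(\Delta_n+\Lambda_n)$. For large $n$, this gives

$$Y_{n+1}\le Y_n-0.99\,\eta E_{n+1}+0.51\,\eta E_n+2\delta\beta_n.$$

By (12), $0.9E_n\le\beta_{n-1}Y_n\le1.2E_n$ for large $n$. Therefore,

$$(1+0.8\,\eta\beta_n)Y_{n+1}\le(1+0.6\,\eta\beta_{n-1})Y_n+2\delta\beta_n.$$

Thus, $\tilde Y_n=(1+0.6\,\eta\beta_{n-1})Y_n$ eventually satisfies $\tilde Y_{n+1}\le(1-0.1\,\eta\beta_n)\tilde Y_n+2\delta\beta_n$. It follows that $\limsup Y_n\le20\delta/\eta$. Since $Y_n\ge\frac m5\|x_n\|^2$ and $\delta$ is arbitrary, $x_n\to0$. □

We now show that, in infinite dimensions, the bound in Theorem 1 is optimal up to a numerical factor.

**Theorem 3.** *Let $\sigma\in[0,1)$, and let $\{\alpha_n\}$ be a weight sequence with $\iota(\alpha)>2^{26}(1-\sigma)$. There exist a Lipschitz convex function $G\ge0$ on $\ell^2$ with $G(0)=0$, a point $z\in\ell^2$ and a sequence $\{\theta_n\}\subset[0,1)$ with the following property. For*

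$$F=0,\qquad h(x)=\tfrac\sigma2\|x\|^2+(1-\sigma)\langle z,x\rangle,\qquad x_0=x_1=z,$$

*the iterates of Algorithm 1 are unbounded.*

**Proof.** Since $F=0$, the step size is constant. After rescaling $G$, we may assume that $\lambda_n=1$. The construction alternates plain steps with bursts of inertia. Each burst passes a displacement to a new coordinate and doubles it.

**Step 1.** We choose the inertial parameters. Consider the scalar recursion

$$\ell_{n+1}=(1-m\alpha_n)\ell_n+(1-\alpha_n)\big(\theta_n(\ell_n-\ell_{n-1})+f_n\big).\tag{17}$$

Let $\Gamma_n$ be its solution with $\Gamma_0=\Gamma_1=0$ and $f_n\equiv1$. We define times called *nodes*, starting with $t=1$. At each node $t$, set $\theta_t=0$. If

$$\alpha_t\le m,\qquad\Gamma_t\ge\tfrac12,\qquad m\alpha_t\Gamma_t\le2^{-25},\tag{18}$$

we start a *burst*. We put $\omega=\lceil\sqrt{\Gamma_t}\,\rceil$ and $T=300\omega$, set $\theta_n=1-\alpha_n$ for $t<n<t+T$, and take $t+T$ as the next node. Otherwise, the step is *plain* and $t+1$ is the next node.

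In a burst, $T^2\le360000\,\Gamma_t$. Hence $m\alpha_tT^2\le\frac1{64}$, and $\alpha_tT\le\frac18$ because $\alpha_t\le m$.

**Step 2.** We estimate solutions of (17) during a burst. Suppose that $\ell_t\ge0$ and $f_i\ge0$, and put

$$U_n=\ell_t+\sum_{i=t}^{n-1}(n-i)f_i,\qquad\hat\ell_n=\ell_n+\theta_n(\ell_n-\ell_{n-1})+f_n .$$

We claim that

$$\tfrac12U_n\le\ell_n\le U_n\quad(t\le n\le t+T),\qquad\tfrac14U_{n+1}\le\hat\ell_n\le2U_{n+1}\quad(t\le n<t+T).\tag{19}$$

Summing the increments in (17) gives

$$\ell_n=\ell_t+\sum_{i=t}^{n-1}c_{n,i}\big((1-\alpha_i)f_i-m\alpha_i\ell_i\big),\qquad c_{n,i}=\sum_{l=i}^{n-1}\prod_{j=i+1}^{l}(1-\alpha_j)^2.$$

Here $c_{n,i}\le n-i$ and $(1-\alpha_i)c_{n,i}\ge\frac34(n-i)$. If $0\le\ell_i\le U_i$ for $i<n$, then $(\frac34-\frac1{64})U_n\le\ell_n\le U_n$. Induction proves the first part of (19). The second follows from $\hat\ell_n=(\ell_{n+1}-\sigma\alpha_n\ell_n)/(1-\alpha_n)$ and $\alpha_n\le\frac18$.

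Plain steps also preserve nonnegativity. Thus, for any solution of (17), $\ell_n\ge0$ whenever $\ell_1\ge0$ and $f_i\ge0$ for $i<n$. The constant $1$ solves (17) with forcing $m\beta_i$. For fixed $n$, the sequence $i\mapsto1-m\beta_n\Gamma_i$ therefore solves it with forcing $m(\beta_i-\beta_n)$, which is nonnegative for $i<n$. Consequently,

$$m\alpha_n\Gamma_n\le1.\tag{20}$$

By (19), each burst satisfies $4\Gamma_t\le\Gamma_{t+T}\le2^{19}\Gamma_t$. A plain step gives $\Gamma_{t+1}=(1-m\alpha_t)\Gamma_t+1-\alpha_t$. Hence there is a node $k_0$ from which on $\alpha_t\le\frac12$ and the first two conditions in (18) hold at every node. At a plain node $t\ge k_0$, we then have

$$m\alpha_t\Gamma_t>2^{-25},\qquad\Gamma_{t+1}\le\Gamma_t+1\le\Gamma_t\,e^{2^{25}m\alpha_t}.\tag{21}$$

**Step 3.** We show that bursts are frequent. Define $A_t$ on the nodes, starting from $A_1=1$. A burst multiplies it by $2$, and a plain step at $t$ multiplies it by $1-m\alpha_t$. We claim that $A_n/A_k$ is unbounded over nodes $k_1\le k\le n$, for every node $k_1\ge k_0$.

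Suppose instead that these ratios are at most $C$. Then there are infinitely many plain steps. Given integers $k_1\le k\le n$, let $k'$ be the last node not exceeding $k$, and let $n'$ be the first plain node with $n'\ge n$. All plain steps in $[k',n')$ lie in $[k,n)$. The number $B$ of bursts in $[k',n')$ therefore satisfies $2^B\le Ce^{2mS(k,n)}$. By (20) and (21),

$$\frac{\alpha_k}{\alpha_n}\le\frac{\alpha_{k'}}{\alpha_{n'}}\le2^{25}\frac{\Gamma_{n'}}{\Gamma_{k'}}\le2^{25}\,2^{19B}e^{2^{25}mS(k,n)}\le2^{25}C^{19}e^{2^{26}mS(k,n)}.$$

This contradicts $\iota(\alpha)>2^{26}m$.

**Step 4.** We realize the ratio $A_{n_*}/A_k$ in a finite-dimensional block. Fix $\rho>0$ and nodes $k_0\le k<n_*$ with $A_{n_*}>A_k$. Let $t_1<\dots<t_B$ be the starting times of the bursts in $[k,n_*)$, with parameters $\omega_1,\dots,\omega_B$. Put

$$R_j=\rho\,\frac{A_{t_j}}{A_k},\qquad g_j=\frac{R_j}{64\,\omega_j^2}.$$

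On $\mathbb R^{B+1}$, with basis $e_0,\dots,e_B$ and coordinates $x^0,\dots,x^B$, take

$$G(x)=\sum_{j=1}^Bg_j\max\{x^{j-1}-x^j,0\},\qquad z=\rho e_0.$$

The ratio $A_t/\Gamma_t$ does not increase in a plain step and is at least halved in a burst. Since $\Gamma_k\ge\frac12$, we have $g_j\le2^{-j}\rho$.

The proximal step has the form $y_n=w_n+\sum_jf_{j,n}(e_j-e_{j-1})$. Here $0\le f_{j,n}\le g_j$, and $f_{j,n}=g_j$ whenever $y_n^{j-1}>y_n^j$. Since $\nabla h(x)-z=\sigma(x-z)$, it follows that

$$x_n=z+\sum_j\ell_{j,n}(e_j-e_{j-1}),\qquad y_n=z+\sum_j\hat\ell_{j,n}(e_j-e_{j-1}),$$

where $\ell_{j,\cdot}$ solves (17) with zero initial values and forcing $f_{j,\cdot}$. Step 2 gives $0\le\ell_{j,n}\le g_j\Gamma_n$. With the conventions $\ell_{0,n}=\hat\ell_{0,n}=\rho$ and $\hat\ell_{B+1,n}=0$, we have

$$y_n^{j-1}-y_n^j=\hat\ell_{j-1,n}-2\hat\ell_{j,n}+\hat\ell_{j+1,n}.$$

We prove by induction that $\ell_{j-1,t_j}\ge R_j$. This holds for $j=1$ because $R_1\le\rho$. Assume it for $j$, and let $t_j\le n<t_j+\omega_j$. By (19),

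$$\hat\ell_{j-1,n}\ge\frac{R_j}4,\qquad\hat\ell_{j,n}\le2g_j(\Gamma_{t_j}+\omega_j^2)\le\frac{R_j}{16},\qquad\hat\ell_{j+1,n}\ge0.$$

Hence $y_n^{j-1}>y_n^j$ and $f_{j,n}=g_j$ during these $\omega_j$ steps. At the end of the burst, (19) gives

$$\ell_{j,\,t_j+300\omega_j}\ge\tfrac12\,g_j\,\omega_j\cdot299\,\omega_j\ge2R_j.$$

Each subsequent plain step satisfies $\ell_{j,n+1}\ge(1-m\alpha_n)\ell_{j,n}$. This completes the induction. For $j=B$, it shows that

$$\|x_{n_*}\|\ge x_{n_*}^B=\ell_{B,n_*}\ge\rho A_{n_*}/A_k .$$

**Step 5.** By Step 3, choose nodes $k_0\le k_i<n_i$ with $A_{n_i}/A_{k_i}>4^i$. Build a block for each pair, with $\rho=2^{-i}$. On the orthogonal sum of the blocks, let $G$ and $z$ be the sums of the corresponding functions and vectors. The coefficients $g_j$ of all blocks are summable, so $G$ is Lipschitz. The iteration acts separately on each block, with the same $\{\theta_n\}$. Therefore, $\|x_{n_i}\|\ge2^i$ for all $i$. □

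Theorems 1 and 3 answer the question in the Introduction.

**Corollary 1.** *For a weight sequence $\{\alpha_n\}$, the following are equivalent:*

*(i) $x_n\to p$ strongly in every Hilbert space, for all data satisfying Assumption 1, all initial points and all $\{\theta_n\}\subset[0,1]$;*

*(ii) $\{x_n\}$ is bounded in $\ell^2$ for all such data with $F=0$, all initial points and all $\{\theta_n\}\subset[0,1)$;*

*(iii) $\iota(\alpha)=0$.*

*If $D_n$ has a limit in $[0,\infty]$, these statements are also equivalent to Lions' condition (3).*

**Proof.** Theorem 1 gives (iii)⇒(i), and (i)⇒(ii) is immediate. If $\iota(\alpha)>0$, Theorem 3 with $\sigma$ close to $1$ contradicts (ii). The last assertion follows from (5). □

**Remark 1.** *The criterion depends on more than the size of the weights. If $\alpha_n/\alpha_{n+1}$ is unbounded, then $\iota(\alpha)=\infty$, however slowly $\alpha_n$ tends to zero. On the other hand, weights equal to $2^{-j-1}$ for $4^j\le n<4^{j+1}$ have index zero and violate (3).*

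## 4. Applications and Examples

The image restoration model in [6] has $F(x)=\frac12\|\mathsf Bx-y\|_2^2$ and $G(x)=\gamma\|x\|_1$, where $\mathsf B$ is a blur matrix and $\gamma>0$. Condition A4(a) holds when $\lambda_1\|\mathsf B\|^2<1$. Theorem 1 gives the following result.

**Corollary 2.** *For this model, let $\lambda_1\|\mathsf B\|^2<1$, let $h$ satisfy A2, and take $\alpha_n=c(n+1)^{-a}$ with $0<c\le1$ and $0<a<1$. For every $\{\theta_n\}\subset[0,1]$, the iterates converge to $P_\Omega\nabla h(p)=p$, and the objective error at $y_n$ is $o(n^{-a})$.*

The parameters $\theta_n$ may thus be supplied by any restart rule or tuning procedure with values in $[0,1]$. The next examples show the limits of this freedom.

**Example 1 (small harmonic weights fail on the line).** Take $H=\mathbb R$, $F=G=0$ and $h(x)=\sigma x^2/2$. Suppose that $D_n\to d\in(2,\infty)$, and put $\theta_n=1-\alpha_n^2$. Then

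$$u_{n+1}=(1-\alpha_n)\theta_nu_n-m\alpha_nx_n.$$

For two independent solutions $x$ and $x'$, the quantity $C_n=x_nu_n'-x_n'u_n$ satisfies $C_{n+1}=(1-\alpha_n)\theta_nC_n$. Since $\alpha_n\sim1/(dn)$, we get $|C_n|=n^{-1/d+o(1)}$.

A bounded solution satisfies $|u_{n+1}-u_n|\le C\alpha_n$. With $T=\lceil\alpha_n^{-1/2}\rceil$, this gives

$$T|u_n|\le|x_{n+T-1}-x_{n-1}|+C\alpha_nT^2=O(1).$$

Two independent bounded solutions would therefore give $C_n=O(n^{-1/2})$, which is impossible. Hence the iterates are unbounded for all initial pairs outside a line.

In these runs (4) fails, since it would imply $|x_{n+1}|\le(1-m\alpha_n)|x_n|+o(\alpha_n)$. The example applies to the weights $1/(1000n+1)$ and the function $x^2/12$ used in [6], although our inertial parameters differ from those in its experiments.

**Example 2 (dependence on the dimension).** Let $\alpha_n=1/(n+1)$, and consider the functions $h(x)=\frac\sigma2\|x\|^2+\langle v,x\rangle$ with $1-2^{-26}<\sigma<1$. Under A1 and A4(a), Theorem 2 with $\tau=\sigma$ gives convergence for all $\{\theta_n\}\subset[0,1]$ in every finite dimension. By Theorem 3, some runs in $\ell^2$ are unbounded. The same conclusions hold for $\alpha_n=c/(n+n_0)$ with any $c>\frac12$, once $\sigma$ is close enough to $1$. For $c<\frac12$, Example 1 gives divergence already in dimension one.

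**Example 3 (the contraction must be a gradient).** Take $H=\mathbb C=\mathbb R^2$ and $F=G=0$. Replace $\nabla h$ by $f(x)=\mathrm i\sigma x$, with any $\sigma\in(0,1)$. Let $\{\alpha_n\}$ be a weight sequence with $\sup D_n<\infty$, which includes all weights satisfying (3).

Choose $M>0$ with $|\cos(M\sqrt{1-\mathrm i\sigma})|>2$. This is possible because the square root is not real. For large $t$, put $T=\lfloor M/\sqrt{\alpha_t}\rfloor$, $\theta_t=0$, and $\theta_n=1-\alpha_n$ for $t<n<t+T$. On this interval, $\alpha_n/\alpha_t\to1$ uniformly and $\alpha_tT\to0$ as $t\to\infty$. The recursion

$$u_{n+1}=(1-\alpha_n)\theta_nu_n-\alpha_n(1-\mathrm i\sigma)x_n$$

is thus a consistent Euler scheme, with mesh $\sqrt{\alpha_t}$, for $\ddot\xi=-(1-\mathrm i\sigma)\xi$ on $[0,M]$ with $\dot\xi(0)=0$. Hence $x_{t+T}/x_t\to\cos(M\sqrt{1-\mathrm i\sigma})$.

Start from $x_1\neq0$, use $\theta_n=0$ up to a sufficiently large time, and then use consecutive intervals of this kind. Each interval at least doubles $|x_n|$, so the iterates are unbounded.

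## 5. Conclusions

The gradient form of the viscosity term in [6] allows arbitrary inertia in $[0,1]$. Under Assumption 1, the nonincreasing weights that guarantee this for all problems are exactly those of decay index zero. For a fixed contraction constant, the critical index in infinite dimensions has order $1-\sigma$. In finite dimensions, harmonic weights can remain valid as $\sigma\to1$.

We have not treated nonmonotone weights, functions $F$ that merely have a Lipschitz gradient, or step sizes outside A4. The numerical constants in Theorems 1 and 3 are not optimized. The exact finite-dimensional threshold for a fixed $h$ also remains open: for $h=\frac\sigma2\|\cdot\|^2$ and quadratic $F$, our results place the critical value of $\lim D_n$ between $1+\sigma$ and $2$.

## References

1. Halpern, B. Fixed points of nonexpanding maps. *Bull. Am. Math. Soc.* **1967**, *73*, 957–961.
2. Moudafi, A. Viscosity approximation methods for fixed-points problems. *J. Math. Anal. Appl.* **2000**, *241*, 46–55.
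3. Lions, P.L. Approximation de points fixes de contractions. *C. R. Acad. Sci. Paris Sér. A* **1977**, *284*, 1357–1359.
4. Wittmann, R. Approximation of fixed points of nonexpansive mappings. *Arch. Math.* **1992**, *58*, 486–491.
5. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
6. Kaewyong, N.; Sitthithakerngkiet, K. Modified Tseng's method with inertial viscosity type for solving inclusion problems and its application to image restoration problems. *Mathematics* **2021**, *9*, 1104.
7. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
8. Gibali, A.; Thong, D.V. Tseng type methods for solving inclusion problems and its applications. *Calcolo* **2018**, *55*, 49.
9. Alvarez, F.; Attouch, H. An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. *Set-Valued Anal.* **2001**, *9*, 3–11.
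10. Shehu, Y.; Vuong, P.T.; Zemkoho, A. An inertial extrapolation method for convex simple bilevel optimization. arXiv:1809.06250.
11. Qu, S.; Staudigl, M.; Peypouquet, J. Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization. arXiv:2607.09495.
12. Attouch, H.; Balhag, A.; Chbani, Z.; Riahi, H. Damped inertial dynamics with vanishing Tikhonov regularization: Strong asymptotic convergence towards the minimum norm solution. *J. Differ. Equ.* **2022**, *311*, 29–58.
13. László, S.C. A proximal-gradient inertial algorithm with Tikhonov regularization: Strong convergence to the minimal norm solution. arXiv:2407.10350.
14. Li, H.-L.; He, X.; Xiao, Y.-B. Strong convergence without an eventual ball condition: Inertial Tikhonov dynamics and a proximal-gradient algorithm. arXiv:2612.10930.
15. Shehu, Y. Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent. arXiv:2611.40145.
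16. Siegel, J.W.; Wojtowytsch, S. A qualitative difference between gradient flows of convex functions in finite- and infinite-dimensional Hilbert spaces. arXiv:2310.17610.
17. Stella, L.; Themelis, A.; Patrinos, P. Forward–backward quasi-Newton methods for nonsmooth optimization problems. *Comput. Optim. Appl.* **2017**, *67*, 443–487.
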